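# Optimal Rates for Privately Releasing Part of a Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) algorithms that publish $p$ of the $d$ coordinates of an approximate stationary point. The other coordinates only need to exist. For convex losses, Arora et al. showed that publishing all coordinates has rate $\tilde\Theta\big(\frac{\sqrt d}{n\varepsilon}\big)$, which suggests the rate $\frac{\sqrt p}{n\varepsilon}$ for partial release. We show that the optimal dimension-independent rate on the empirical risk is instead $\tilde\Theta\big(\frac{p}{n\varepsilon}\big)$, for $p$ up to about $\sqrt{n\varepsilon}$. The upper bound holds under pure DP and for non-convex losses. The lower bound holds for every $(\varepsilon,\delta)$-DP algorithm, for both empirical and population risks, and for convex losses whose dimension and smoothness are polynomial in $p$. A polynomial gap over $\frac{\sqrt p}{n\varepsilon}$ appears as soon as $d$ and $n\varepsilon$ are at least $p^{1+\Omega(1)}$. The proof uses no fingerprinting code. It hides a position in a random tree inside the dataset by secret sharing, so that every approximate stationary point locates it while neighboring positions give nearly identical datasets.

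## 1 Introduction

The cost of differential privacy in optimization usually grows with the square root of the dimension. For the task of making the gradient small, Arora, Bassily, González, Guzmán, Menart and Ullah [ABG+23] proved this for convex losses, with only polylogarithmic dependence on the smoothness and on the distance to the optimum. They also removed the dimension from the rate for generalized linear models.

Another natural way to avoid the dimension is to publish less. An analyst may need a few parameters of interest out of many nuisance parameters, or the predictions of a linear model on a few inputs. In the dual of a linearly constrained program, one of the motivations in [ABG+23], the analyst may need only the multipliers of a few constraints. In each case the published numbers should come from one approximately stationary solution.

A single coordinate can be published at rate $\tilde O\big(\frac1{n\varepsilon}\big)$ in any dimension. If the model has only $p$ coordinates, all of them can be published at rate $\tilde O\big(\frac{\sqrt p}{n\varepsilon}\big)$. We ask what it costs to publish $p$ coordinates of a larger model.

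### 1.1 Contributions

We determine the optimal dimension-independent rate on the empirical risk when $n\varepsilon\gtrsim p^2\log p$. Table 1 summarizes the results.

The exponential mechanism gives the rate $\tilde O\big(\frac p{n\varepsilon}\big)$ without convexity (Theorem 1). Our main result is a lower bound for convex losses (Theorem 2). When $d\gtrsim p$ and $n\varepsilon\gtrsim p$, it reads

$$
\tilde\Omega\left(\frac{\sqrt p}{n\varepsilon}\cdot\min\Big\{p,\ \Big(\frac dp\Big)^{1/3},\ \frac{n\varepsilon}p\Big\}^{1/2}\right).
$$

The algorithm is unrestricted: it sees the whole dataset and has unlimited time. Once $d\ge p^4$ and $n\varepsilon\ge p^2$, up to logarithms, the two bounds match. In this range, neither convexity nor allowing $\delta>0$ improves the rate by more than logarithmic factors.

| Released | Setting | Previous best-known | This work |
|---|---|---|---|
| All $d$ coordinates | Convex | $\Theta\big(\frac{\sqrt d}{n\varepsilon}\big)$ [ABG+23] | – |
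| $p$ coordinates | Convex or non-convex, empirical | $\Omega\big(\frac{\sqrt p}{n\varepsilon}\big)$, implied by [ABG+23] | $\Theta\big(\frac p{n\varepsilon}\big)$ (Cor. 1) |
| $p$ coordinates | Convex, population | $\Omega\big(\frac{\sqrt p}{n\varepsilon}\big)$, implied by [ABG+23] | $\Omega\big(\frac p{n\varepsilon}\big)$ (Thm. 2) |

*Table 1: Privacy terms of the rates, omitting logarithms and function-class parameters. The last two rows assume $d\ge p^4$ and $n\varepsilon\ge p^2$.*

These results fall short of the main question left by [ABG+23], which is whether $\big(\frac{\sqrt d}{n\varepsilon}\big)^{2/3}$ is optimal when the whole stationary point of a non-convex loss is released. We prove no new bound for that problem. Section 3.2 explains the obstacle.

### 1.2 Our Techniques

Selecting a good candidate out of $2^p$ is known to cost about $p$ samples under DP. However, stationary points can be found from inaccurate gradients. A hard instance must therefore contain directions to its own solution, and those directions must not help a private algorithm.

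We index datasets by the vertices $\theta$ of a randomly labeled regular tree. Crossing an edge changes two records. A protocol with three inaccurate mean queries locates $\theta$:

1. The first query returns a coarse address, which singles out a root near $\theta$.
2. The second reads a key that is secret-shared under this address.
3. The third uses the key to decrypt short notes left along the path from the root to $\theta$. The most recent notes describe a vertex close to $\theta$.

Each step away from a root destroys one share of its key. Far from the root, the shares and the notes are exactly uniform. Thus a root can be forgotten without changing any further record, and the construction needs no distinguished vertex.

An accurate output points from a random neighbor of $\theta$ back to $\theta$. A private output cannot do this, by the symmetry of the tree.

Finally, we turn the protocol into a convex loss by placing its rounds at geometrically decreasing scales. The curvature of each round absorbs the non-convexity of the later ones.

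### 1.3 Related Work

The closest work is [ABG+23], whose lower bound reduces to private mean estimation and hence to fingerprinting codes [BUV14, SU16]. For non-convex losses on a bounded domain, [LUW24] improved the upper bound of [ABG+23] when $d<n\varepsilon$. Both papers release the whole model.

Releasing only predictions was proposed in [DF18], where the criterion is predictive accuracy. Lower bounds for private selection appear in [SU17]. Those instances have unstructured candidates, whereas the solutions of ours are found by convex minimization.

Several ingredients of our proof are known:

- Sharing a long secret with a Reed–Solomon code goes back to [Sha79, MS81].
- Recording the parities of edge labels along a walk is how homology covers are embedded into $\ell_1$ [AGS12, Ost12].
- Our symmetry argument is an instance of the mass-transport principle [BLPS99].
- Convex losses have been used before to store exponentially large tables [Fel16] and to simulate adaptive analysts [Liv24].

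## 2 Preliminaries

Write the parameter as $(w,z)\in\mathbb R^p\times\mathbb R^{d-p}$, where $w$ is released and $z$ is withheld. The loss $f(\cdot\,;x)$ is $L_0$-Lipschitz and $L_1$-smooth for every record $x\in\mathcal X$. The empirical risk on $S\in\mathcal X^n$ is $F(\cdot\,;S)$, and the population risk under $\mathcal D$ is $F(\cdot\,;\mathcal D)$. Norms are Euclidean, $\mathrm{Ham}$ is Hamming distance, and $\mathrm{sign}(0)=1$.

**Partial stationarity.** The error of a released vector is

$$
G(w;S)=\inf_{z\in\mathbb R^{d-p}}\|\nabla F(w,z;S)\|,
$$

where the gradient is taken in all $d$ coordinates. We define $G(w;\mathcal D)$ in the same way. For $p=d$ this is the usual gradient norm.

**Differential privacy [DMNS06].** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in\mathcal E)+\delta$ for all events $\mathcal E$ and all $S,S'$ differing in one record. If $S$ and $S'$ differ in $g$ records, the same inequality holds with $e^{g\varepsilon}$ and $ge^{g\varepsilon}\delta$.

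**Protocols.** A protocol consists of maps $Q_1,\dots,Q_4$, where $Q_j(y_1,\dots,y_{j-1};x)$ lies in the unit ball of $\mathbb R^{d_j}$. A tuple $(y_1,\dots,y_4)$ is a *$\tau$-run* on a dataset $X$ if

$$
\Big\|y_j-\frac1{|X|}\sum_{x\in X}Q_j(y_{<j};x)\Big\|\le\tau\qquad(j=1,\dots,4).
$$

The protocol is *$\Gamma$-regular* if each $Q_j(\cdot\,;x)$ is $C^2$, with first and second derivatives of operator norm at most $\Gamma$.

## 3 Partial Release of Stationary Points

### 3.1 A Dimension-Independent Upper Bound

**Theorem 1.** *Let $D>0$ and $\varepsilon\in(0,1]$. There is an $(\varepsilon,0)$-DP algorithm with the following guarantee. If $F(\cdot\,;S)$ has a stationary point of norm at most $D$, then the output $\hat w$ satisfies*

$$
\mathbb E\,G(\hat w;S)=O\left(\frac{L_0\,p}{n\varepsilon}\log\Big(2+\frac{nL_1D}{L_0}\Big)\right).
$$

*Proof.* Let $r=L_0/(nL_1)$. Take an $r$-net $\mathcal N$ of the ball of radius $D$ in $\mathbb R^p$, with $|\mathcal N|\le(1+2D/r)^p$. By smoothness, some $w\in\mathcal N$ has $G(w;S)\le L_0/n$.

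Changing one record changes every gradient by at most $2L_0/n$, so it changes $G(w;S)$ by at most that amount. The exponential mechanism [MT07] over $\mathcal N$ with score $-G$ is therefore $\varepsilon$-DP. Its expected error is at most $\frac{L_0}n+\frac{4L_0}{n\varepsilon}(1+\ln|\mathcal N|)$. ∎

### 3.2 Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following holds. Let $L_0,D>0$, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/100$. Let $h$ be an integer with*

$$
2\le h\le cp,\qquad d\ge Cph^3\log^3h,\qquad n\varepsilon\ge Cph\log h.
$$

*Then there is a convex $L_0$-Lipschitz loss, on a finite data domain and with smoothness $L_1\le p^CL_0/D$, such that:*

1. *Every empirical or population risk has a minimizer of norm at most $D$.*
2. *For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A:\mathcal X^n\to\mathbb R^p$, there is a dataset $S$ with*
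$$
\mathbb E\,G(\mathcal A(S);S)\ge\frac{c\,L_0\sqrt{ph}}{n\varepsilon}.
$$
3. *For every such algorithm, there is a distribution $\mathcal D$ for which the same lower bound holds for $\mathbb E_{S\sim\mathcal D^n}\,G(\mathcal A(S);\mathcal D)$.*

Taking $h=\lfloor cp\rfloor$ and applying Theorem 1 gives the optimal rate.

**Corollary 1.** *Let $\varepsilon,\delta$ be as above, and let $C$ be a sufficiently large constant. Suppose that $p\ge C$, $d\ge Cp^4\log^3p$, $n\varepsilon\ge Cp^2\log p$ and $L_1D/L_0\ge p^C$. Then the minimax empirical error of $(\varepsilon,\delta)$-DP partial release is $\frac{L_0p}{n\varepsilon}$, up to a factor $O(\log(nL_1D/L_0))$. This holds with or without convexity.*

In particular, no algorithm has error $\frac{L_0\sqrt p}{n\varepsilon}$ times a polylogarithm of $n$, $d$, $1/\delta$ and $L_1D/L_0$.

Sections 4 and 5 describe the construction. The proofs are in the appendices.

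**Challenges for full release.** Our loss uses the withheld coordinates as workspace. To obtain a new bound for $p=d$, one would like to reuse that workspace for many copies of the construction, one after another. The privacy costs of these copies add up only if changing one record advances most of them at once. In our construction, only a few records can advance a given copy at any time, and they differ between copies. We do not know how to remove this obstacle. Our records also contain tables of exponential size, so the theorem does not address small data domains.

## 4 Hiding a Vertex in a Dataset

### 4.1 Random Labelings of a Tree

Let $\mathbb T$ be the infinite $q$-regular tree, with $q=30$. Fix a power of two $K\ge24(600q^{26})^4$, and set $\gamma=1/(128K)$. Give the vertices independent priorities, uniform in $[0,1]$.

A *labeling at scale $r$* assigns independent uniform labels in $[Kr]$ to the edges. It comes with *positions* in $\{\pm1\}^{Kr}$. One vertex receives an independent uniform position, and crossing an edge flips the coordinate named by its label. The joint law of the labels and positions is invariant under automorphisms of $\mathbb T$.

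A vertex $\theta$ is *good* for the labeling if the following holds for every path of length at least $r$ inside $\mathrm{Ball}(\theta,12r)$: at least half of its edges carry a label that appears only once on that path.

For $u\in\{\pm1\}^{Kr}$, let $A_u(\theta)$ be the set of vertices in $\mathrm{Ball}(\theta,12r)$ whose position is within Hamming distance $r/4$ of $u$. If this set is nonempty, its vertex of least priority is the *root of $u$ seen from $\theta$*.

**Lemma 1.** *For a labeling at any integer scale $r\ge1$:*

1. *Each vertex is good with probability at least $1-1/300$.*
2. *If $\theta$ is good, then every $A_u(\theta)$ has diameter at most $r$.*
3. *If $\theta,\theta'$ are good and adjacent, and $A_u(\theta)$ meets $\mathrm{Ball}(\theta,10r)$, then $A_u(\theta)=A_u(\theta')$.*

### 4.2 The Datasets

Given $h\ge2$, set

$$
\Delta=h/\gamma,\qquad T=32\Delta/\gamma,\qquad R'=T/\gamma,\qquad M=KT,\qquad m=KR'.
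$$

All five are integers of order $h$, and $m$ is the largest. Let $R$ be the least power of two with $R\ge16m^2\log_2(KR)$, and put

$$
N=KR=2^s,\qquad n_0=N+M=O(h^2\log h).
$$

These choices give

$$
4h^2\le R/4,\qquad 4s\Delta^2\le R,\qquad M(s+m)\le Rs. \tag{1}
$$

Draw three independent labelings:

- $\lambda$ at scale $R$, with positions $a(v)\in\{\pm1\}^N$;
- $\sigma$ at scale $T$, with labels in $[M]$;
- $\beta$ at scale $R'$, with positions $b(v)\in\{\pm1\}^m$.

The labelings, positions and priorities form the *environment*. From now on, *good* means good for all three labelings. Each vertex is good with probability at least $0.99$.

Identify $[N]$ with the field of size $2^s$. Encode field elements, and integers in $[0,N)$, as strings of $s$ signs. For each vertex $\theta$ and each *address* $u\in\{\pm1\}^N$, we draw shares $c_1(u),\dots,c_N(u)\in\{\pm1\}^s$ and notes $o_1(u),\dots,o_M(u)\in\{\pm1\}^{s+m}$. Given the environment, the draws for different addresses are independent.

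If $u$ has no $\lambda$-root seen from $\theta$, all shares and notes are independent and uniform. Otherwise, let $v_0,\dots,v_\nu=\theta$ be the path from that root to $\theta$, and proceed as follows.

1. **Key.** Draw a uniform polynomial $\pi$ of degree less than $N-4R$. Its $R$ highest coefficients are the key. Split the first $M(s+m)$ signs of the key into pads $P_1,\dots,P_M\in\{\pm1\}^{s+m}$. This is possible by (1).
2. **Shares.** If the $\lambda$-label $i$ does not occur on the path, set $c_i(u)=\pi(i)$. Otherwise draw $c_i(u)$ independently and uniformly.
3. **Notes.** For $j\in[M]$, let $i_j$ be the largest $i$ with $\sigma(v_iv_{i+1})=j$, or $0$ if there is none. Let $t_j=\lfloor i_j/T\rfloor$. The note $o_j(u)$ is the coordinatewise product of $P_j$ with the encoding of $\big(t_j,\ b(v_{t_jT})\big)$.

The *base dataset* $X_\theta$ has $n_0$ records:

- the *share records* $\big(i,\ a_i(\theta),\ (c_i(u))_u\big)$ for $i\in[N]$;
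- the *note records* $\big(j,\ (o_j(u))_u\big)$ for $j\in[M]$.

These records lie in a finite domain $\mathcal X_0$ that depends only on $h$.

**Lemma 2.** *Fix an environment in which $\theta$ and $\theta'$ are good and adjacent. Then $X_\theta$ and $X_{\theta'}$ can be coupled so that they differ in at most two records.*

The next lemma says that no private algorithm can estimate $b(\theta)$.

**Lemma 3.** *Let $\mathcal M:\mathcal X_0^{n_0}\to\{\pm1\}^m$ be a randomized map such that*

$$
\mathbb P(\mathcal M(X)\in\mathcal E)\le e^2\,\mathbb P(\mathcal M(X')\in\mathcal E)+0.16 \tag{2}
$$

*for every event $\mathcal E$, whenever $X$ and $X'$ differ in at most two records. Fix a vertex $\theta$. With probability at least $1/2$ over the environment, the dataset and $\mathcal M$, the vertex $\theta$ is good and $\mathrm{Ham}(\mathcal M(X_\theta),b(\theta))>R'/4$.*

## 5 Recovering the Vertex from a Stationary Point

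In contrast to Lemma 3, a short protocol estimates $b(\theta)$, even when its answers are perturbed adversarially.

**Proposition 1.** *There is an $h^{O(1)}$-regular protocol, depending only on $h$, with $d_4=m$ and $d_1+\dots+d_4=O(h^4\log^3h)$, that has the following property. If $\theta$ is good, then every $(h/n_0)$-run on every realization of $X_\theta$ satisfies*

$$
\mathrm{Ham}(\mathrm{sign}(y_4),b(\theta))\le R'/4.
$$

Any regular protocol can be enforced by a convex loss.

**Proposition 2.** *Let $\Gamma\ge2$ and $\tau\in(0,1]$. For every $\Gamma$-regular protocol, there are scalars $\kappa_1,\dots,\kappa_4>0$ and a loss $f_0$ on $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_4}$ such that:*

1. *Each $f_0(\cdot\,;x)$ is convex, $O(1)$-Lipschitz and $(\Gamma/\tau)^{O(1)}$-smooth.*
2. *Every mixture of these losses has a minimizer of norm at most $1$.*
3. *If the empirical risk on $X$ has gradient norm at most $\tau/2$ at $(v_1,\dots,v_4)$, then $(\kappa_1v_1,\dots,\kappa_4v_4)$ is a $\tau$-run on $X$.*

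Theorem 2 follows by releasing the block $v_4$ in each of about $p/m$ independent copies (Appendix D).

## Appendix A. Missing Proofs for the Hard Datasets

**Proof of Lemma 1.**

*Part 1.* A path inside $\mathrm{Ball}(\theta,12r)$ has length $l\le24r$. Suppose that fewer than half of its edges have a unique label. Then at least $l/4$ of its edges repeat an earlier label.

Given the earlier labels, each edge is a repeat with probability at most $24/K$. So a fixed path of length $l\ge r$ fails with probability at most

$$
2^l(24/K)^{l/4}\le(300q^{26})^{-r}.
$$

The ball has at most $q^{13r}$ vertices, and hence contains at most $q^{26r}$ paths. A union bound finishes the proof.

*Part 2.* Two vertices of $A_u(\theta)$ have positions within Hamming distance $r/2$ of each other. The path between them lies in the ball. If it were longer than $r$, more than $r/2$ labels would appear on it exactly once. The positions would then differ in more than $r/2$ coordinates, a contradiction.

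*Part 3.* Let $v\in A_u(\theta)\cap\mathrm{Ball}(\theta,10r)$. Then $v\in A_u(\theta')$ as well. By Part 2, both sets lie in $\mathrm{Ball}(v,r)$. This ball is contained in both $\mathrm{Ball}(\theta,12r)$ and $\mathrm{Ball}(\theta',12r)$, so the two sets coincide. ∎

**Proof of Lemma 2.** Let $e$ be the edge $\theta\theta'$. We couple the datasets so that they differ only in share record $\lambda(e)$ and note record $\sigma(e)$. The positions $a(\theta)$ and $a(\theta')$ differ only in coordinate $\lambda(e)$. It remains to couple the shares and notes, separately for each address $u$.

*Case 1: one of the two vertices sees a root within distance $10R$.* By Lemma 1, both see the same root. One of the two paths from this root extends the other by the edge $e$.

Use the same polynomial and the same uniform replacement shares for both vertices. Appending $e$ can affect only share $\lambda(e)$ and the index $i_{\sigma(e)}$. All other shares and notes agree.

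*Case 2: neither vertex sees a root within distance $10R$.* We claim that at each of the two vertices, the shares and notes are jointly uniform. This holds by definition if there is no root.

Otherwise the path from the root is longer than $10R$. By goodness, it carries at least $5R$ distinct $\lambda$-labels. Hence at most $N-5R$ shares are evaluations of $\pi$.

Given the key, the lowest $N-5R$ coefficients of $\pi$ are uniform. By interpolation, these evaluations are uniform as well. So the shares are uniform and independent of the key. Given the shares, the pads are uniform, and therefore so are the notes.

This proves the claim, and we use identical draws at the two vertices. ∎

**Proof of Lemma 3.** For each vertex $v$, write $W_v=\mathcal M(X_v)$. Let $\mathsf{next}(v,u)$ be the first vertex after $v$ on the path to the $\beta$-root of $u$ seen from $v$. It is undefined if there is no such root or if the root is $v$.

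For adjacent $\theta,\theta'$, set

$$
p_1=\mathbb P\big(\theta,\theta'\text{ are good and }\mathsf{next}(\theta',W_\theta)=\theta\big),\qquad
p_2=\mathbb P\big(\mathsf{next}(\theta',W_{\theta'})=\theta\big).
$$

The law of the environment is invariant under automorphisms, and the construction commutes with them. Thus $p_1$ and $p_2$ do not depend on the ordered pair $(\theta,\theta')$. Summing $p_2$ over the $q$ neighbors of $\theta'$ gives $p_2\le1/q$.

*Upper bound on $p_1$.* Condition on an environment in which both vertices are good. Apply Lemma 2, and then (2) with the event $\{u:\mathsf{next}(\theta',u)=\theta\}$. Averaging over environments gives

$$
p_1\le e^2p_2+0.16\le e^2/q+0.16.
$$

*Lower bound on $p_1$.* Let $p_{\rm acc}$ be the probability that $\mathrm{Ham}(W_\theta,b(\theta))\le R'/4$. On this event, $\theta\in A_{W_\theta}(\theta)$ for the labeling $\beta$. If $\theta$ and $\theta'$ are also good, Lemma 1 shows that they see the same root.

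In that case $\mathsf{next}(\theta',W_\theta)=\theta$, unless $\theta'=\mathsf{next}(\theta,W_\theta)$. The exception holds for at most one neighbor of $\theta$. Averaging over the neighbors gives

$$
p_1\ge p_{\rm acc}-0.02-1/q.
$$

Together, the two bounds give $p_{\rm acc}\le(e^2+1)/30+0.18<0.47$. Since $\theta$ is good with probability at least $0.99$, the lemma follows. ∎

## Appendix B. Missing Proofs for the Protocol

**Proof of Proposition 1.** Rounding an answer to an address is discontinuous. We therefore round at $J=N/\gamma$ different thresholds in parallel, so that smoothing disturbs only a few of the resulting addresses.

*The queries before smoothing.* The answers $y_2$ and $y_3$ consist of $J$ blocks each, indexed by $l\in[J]$. Define

$$
u_l(y_1)=\mathrm{sign}\Big(n_0y_1-\big(\tfrac lJ-\tfrac12\big)\mathbf 1\Big)\in\{\pm1\}^N.
$$

The queries are as follows, where $e_i$ denotes a standard basis vector.

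1. On share record $i$, $Q_1^0=a_ie_i\in\mathbb R^N$. On note records, $Q_1^0=0$.

2. On share record $i$, block $l$ of $Q_2^0$ is $e_i\otimes c_i(u_l)/\sqrt{Js}\in\mathbb R^{Ns}$. On note records, $Q_2^0=0$.

3. Read $\mathrm{sign}(y_{2,l})$ as a word of $N$ field elements. Let $\hat\pi_l$ be a polynomial of degree less than $N-4R$ whose evaluations are nearest to this word, with ties broken by a fixed rule. On note record $j$, decrypt $o_j(u_l)$ with the $j$-th pad of $\hat\pi_l$, obtaining a pair $(t,\hat b)$. Block $l$ of $Q_3^0$ is $e_t\otimes\hat b/\sqrt{Jm}$ if $0\le t\le R/T$, and zero otherwise. On share records, $Q_3^0=0$.

4. Split $n_0\sqrt J\,y_{3,l}$ into pieces in $\mathbb R^m$, indexed by $t$. Let $\omega_l$ be the sign vector of the last piece with norm at least $T/8$, or the all-ones vector if there is no such piece. On every record, $Q_4^0=\frac1{J\sqrt m}\sum_l\omega_l$.

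Each query has norm at most $1$. The total dimension is

$$
d_*=N+JNs+J(\lfloor R/T\rfloor+1)m+m=O(h^4\log^3h).
$$

*Smoothing.* Let $\zeta=1/(4n_0Jd_*)$. Let $\xi$ have independent coordinates, each equal to $\zeta$ times a variable with a fixed smooth density supported in $[-1,1]$. Define

$$
Q_j(y_{<j};x)=\mathbb E_\xi\,Q_j^0(y_{<j}+\xi;x).
$$

Differentiating the density shows that the first and second partial derivatives have norm $O(\zeta^{-2})$. So the protocol is $h^{O(1)}$-regular.

Now fix a good $\theta$, a realization of $X_\theta$, and an $(h/n_0)$-run. Write $\bar Q_j$ for the mean of the $j$-th query along this run.

*Most blocks are usable.* For $j=2,3$, let $r_{j,l}=n_0\sqrt J\,(y_j-\bar Q_j)_l$. Call $l$ *usable* if both of the following hold:

- every coordinate of $n_0y_1$ is at distance at least $1/(3J)$ from $\frac lJ-\frac12$;
- $\|r_{2,l}\|\le\Delta$ and $\|r_{3,l}\|\le\Delta$.

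Each coordinate violates the first condition for at most one $l$. So at most $N=\gamma J$ blocks fail it. Also $\sum_l\|r_{j,l}\|^2\le Jh^2$, so each of the two norm conditions fails for at most $\gamma^2J$ blocks. Thus at least $(1-3\gamma)J$ blocks are usable. Fix a usable $l$.

*Round 1 gives a nearby root.* We have $\|n_0y_1-a(\theta)\|\le h$. A coordinate in which $u_l$ differs from $a(\theta)$ has error at least $1/2$. Hence

$$
\mathrm{Ham}(u_l,a(\theta))\le4h^2\le R/4.
$$

So $\theta\in A_{u_l}(\theta)$ for the labeling $\lambda$. By Lemma 1, the path $v_0,\dots,v_\nu$ from the root has length $\nu\le R$. Moreover $n_0\zeta<1/(3J)$, so no perturbation $\xi$ changes $u_l$.

*Round 2 gives the key.* Since $u_l$ is unaffected by $\xi$, the vector $n_0\sqrt{Js}\,\bar Q_{2,l}$ is exactly the string of shares $(c_i(u_l))_i$. The vector $n_0\sqrt{Js}\,y_{2,l}$ is within distance $\sqrt s\,\Delta$ of it. So at most $4s\Delta^2\le R$ of its coordinates have error $1/2$ or more.

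A perturbation $\xi$ moves each rescaled coordinate by at most $1/4$. Therefore, for every $\xi$, at most $R$ shares are misread. At most $\nu\le R$ shares were replaced along the path. The word read is thus within distance $2R$ of the evaluations of $\pi$.

Distinct polynomials of degree less than $N-4R$ differ at more than $4R$ points. Hence $\hat\pi_l=\pi$ for every $\xi$.

*Round 3 gives a recent position.* Every note is decrypted correctly, and $t_j\le\nu/T\le R/T$. Let $N_t=|\{j:t_j=t\}|$. Piece $t$ of $n_0\sqrt J\,\bar Q_{3,l}$ is then $N_t\,b(v_{tT})/\sqrt m$, interpreted as zero when $N_t=0$.

We claim that some $t^*$ satisfies $N_{t^*}\ge T/4$ and $t^*T\ge\nu-2T$. If $\nu\le T$, then every $t_j$ is $0$, and $t^*=0$ works. Otherwise, by goodness, the last $T$ edges carry at least $T/2$ distinct $\sigma$-labels. For these labels $t_j$ takes at most two values, each with $t_jT\ge\nu-2T$. One of the two values occurs at least $T/4$ times, which proves the claim.

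For every $\xi$, the perturbed and rescaled block $l$ of $y_3$ has error at most

$$
\Delta+1\le2\Delta=\gamma T/16.
$$

So piece $t^*$ has norm at least $T/8$. The selected piece $t$ therefore satisfies $t\ge t^*$ and $N_t\ge T/8-2\Delta\ge T/16$.

Its sign vector differs from $b(v_{tT})$ in at most $m(2\Delta/N_t)^2\le\gamma^2m$ coordinates. The vertex $v_{tT}$ is within distance $2T\le\gamma m$ of $\theta$, and each edge flips one coordinate of $b$. We conclude that, for every $\xi$,

$$
\mathrm{Ham}(\omega_l,b(\theta))\le2\gamma m.
$$

*Round 4 averages the blocks.* Let $\bar b=b(\theta)/\sqrt m$. Averaging over $l$ and $\xi$ gives

$$
\langle\bar Q_4,\bar b\rangle\ge(1-3\gamma)(1-4\gamma)-3\gamma\ge1-10\gamma.
$$

Since $\|\bar Q_4\|\le1$, it follows that $\|\bar Q_4-\bar b\|^2\le20\gamma$. Also $\|y_4-\bar Q_4\|\le h/n_0\le\gamma$, so $\|y_4-\bar b\|^2\le30\gamma$.

Each wrong sign of $y_4$ contributes at least $1/m$ to this squared distance. So there are at most $30\gamma m\le R'/4$ wrong signs. ∎

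## Appendix C. Missing Proofs for the Convex Embedding

**Proof of Proposition 2.** Let $\phi$ be a smooth radial function with values in $[0,1]$. We take it equal to $1$ on the ball of radius $2$ and to $0$ outside the ball of radius $3$, with first and second derivatives bounded independently of the dimension.

Let $A\ge1$ be an absolute constant that bounds the first and second derivatives of $y\mapsto\phi(y)\langle y,Q\rangle$ for all $\|Q\|\le1$. Put $\Lambda=4A$, and define

$$
g_j(y;x)=\Big(\prod_{i\le j}\phi(y_i)\Big)\big\langle y_j,\ Q_j(\Lambda y_{<j};x)\big\rangle.
$$

The first and second derivatives of $g_j$ in the block $y_j$ have norm at most $A$. Its full first and second derivatives have norm at most some $\Gamma'=O(\Gamma)$, and we may take $\Gamma'\ge1$.

Let $H$ be a convex radial $C^2$ function that equals $\frac\Lambda2\|y\|^2$ for $\|y\|\le3$ and satisfies $\|\nabla H\|\le4\Lambda$ and $\nabla^2H\preceq\Lambda I$ everywhere. Set $\eta=\tau/(4\Gamma'^2)$, and define

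$$
f_0(v;x)=\sum_{j=1}^4\eta^{j-1}\big(H(y_j)-g_j(y;x)\big),\qquad y_j=v_j/\eta^{j-1}.
$$

*Convexity.* It suffices to work in the variables $y$. At a given point, let $j_0\ge0$ be the largest index such that $\|y_i\|<3$ for all $i\le j_0$. For $j>j_0$, the Hessian of $g_j$ vanishes at this point. Those terms therefore contribute a positive semidefinite matrix.

For $j\le j_0$, the second derivative of $H(y_j)-g_j$ in a direction $\xi$ is at least

$$
(\Lambda-A)\|\xi_j\|^2-2\Gamma'\|\xi_j\|\|\xi_{<j}\|-\Gamma'\|\xi_{<j}\|^2
\ \ge\ 2\|\xi_j\|^2-2\Gamma'^2\|\xi_{<j}\|^2.
$$

Sum these bounds with the weights $\eta^{j-1}$. For each $i\le j_0$, the coefficient of $\|\xi_i\|^2$ is at least $\eta^{i-1}(2-4\eta\Gamma'^2)>0$. So $f_0(\cdot\,;x)$ is convex.

*Lipschitzness and smoothness.* The gradient is

$$
\nabla_{v_j}f_0=\nabla H(y_j)-\nabla_{y_j}g_j-\sum_{i>j}\eta^{i-j}\nabla_{y_j}g_i. \tag{3}
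$$

The last sum has norm at most $2\eta\Gamma'\le\tau/2$. Hence $f_0$ is $O(1)$-Lipschitz. Its Hessian has norm $O(\Gamma'\eta^{-6})=(\Gamma/\tau)^{O(1)}$.

*Approximate stationary points.* Suppose that the average of (3) over the records has norm at most $\tau/2$ for every $j$. Then $\|\nabla H(y_j)\|\le A+\tau\le\Lambda/2$, so $\|y_j\|\le1/2$.

All cutoffs therefore equal $1$ near this point, and (3) gives

$$
\Big\|\Lambda y_j-\frac1{|X|}\sum_{x\in X}Q_j(\Lambda y_{<j};x)\Big\|\le\tau.
$$

This is Part 3, with $\kappa_j=\Lambda/\eta^{j-1}$.

*Minimizers.* Every mixture is coercive, because $H$ is coercive and each $g_j$ is bounded. At a minimizer, the preceding argument gives $\|y_j\|\le1/2$ for all $j$. Hence $\|v\|\le1$. ∎

## Appendix D. Proof of the Lower Bound

**Proof of Theorem 2.**

*The loss.* Apply Proposition 2 to the protocol of Proposition 1, with $\tau=h/n_0$, to obtain $f_0$. Let $k=\lfloor p/m\rfloor$. For suitable $c$ and $C$, the hypotheses give

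$$
k\ge\max\Big\{1,\frac p{2m}\Big\},\qquad kd_*\le d-p,\qquad kn_0\le n\varepsilon.
$$

Use $k$ disjoint copies of the variables. Place the fourth block of each copy among the released coordinates, and the other three blocks among the withheld ones. The loss ignores any remaining coordinates.

The data domain is $([k]\times\mathcal X_0)\cup\{\bot\}$. A record $(i,x)$ has loss $f_0(\cdot\,;x)$ on copy $i$, and $\bot$ has zero loss. This loss is convex, $O(1)$-Lipschitz and $h^{O(1)}$-smooth. Every risk has a minimizer of norm at most $\sqrt k$.

*The random instance.* Fix a vertex $\theta$. Draw $k$ independent environments, and base datasets $X^1,\dots,X^k$ at $\theta$.

- In the empirical case, let $\ell=\lfloor1/\varepsilon\rfloor$. Form $S$ by repeating each record $(i,x)$ with $x\in X^i$ exactly $\ell$ times, and filling the remaining rows with $\bot$.
- In the population case, let $\ell=1/(100\varepsilon)$. Let $\mathcal D$ give mass $\ell/n$ to each such record and the remaining mass to $\bot$. Draw $S\sim\mathcal D^n$.

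In both cases, the risk is $\ell n_0/n$ times the sum of the $k$ empirical risks of $f_0$ on $X^1,\dots,X^k$. These depend on disjoint variables. Let $G_i$ be the partial stationarity error of the algorithm's $i$-th released block for the $i$-th of these risks. Then

$$
G=\frac{\ell n_0}n\Big(\sum_{i=1}^kG_i^2\Big)^{1/2}\ge\frac{\ell n_0}{n\sqrt k}\sum_{i=1}^kG_i. \tag{4}
$$

*Each copy fails.* Fix $i$, and condition on the other base datasets. Let $\mathcal M(X^i)$ be the sign vector of the $i$-th released block of $\mathcal A(S)$. We check that $\mathcal M$ satisfies (2).

In the empirical case, changing two records of $X^i$ changes at most $2/\varepsilon$ rows of $S$. In the population case, the two samples can be coupled so that the expected number of differing rows is at most $2\ell$. By Markov's inequality, more than $2/\varepsilon$ rows differ with probability at most $0.01$.

Group privacy for at most $2/\varepsilon$ rows gives the factor $e^2$ and an additive term of at most $2e^2\delta/\varepsilon<0.15$. So (2) holds in both cases.

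By Lemma 3, with probability at least $1/2$, the vertex $\theta$ is good and $\mathrm{Ham}(\mathcal M(X^i),b(\theta))>R'/4$. On this event, Propositions 1 and 2 show that no choice of the withheld blocks gives gradient norm at most $\tau/2$. Hence $\mathbb E\,G_i\ge\tau/4$.

*Conclusion.* Substitute this bound into (4), and use $m=O(h)$ and $\ell\ge1/(100\varepsilon)$:

$$
\mathbb E\,G\ge\frac{\ell h\sqrt k}{4n}=\Omega\Big(\frac{\sqrt{ph}}{n\varepsilon}\Big).
$$

Some realization of the base datasets attains at least this expectation. This gives the required dataset or distribution.

Finally, rescale the variables so that the minimizers have norm at most $D$, and rescale the loss so that it is $L_0$-Lipschitz. Gradients are multiplied by $\Omega(L_0)$. The smoothness becomes at most $h^{O(1)}\sqrt k\,L_0/D\le p^CL_0/D$. ∎
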